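# Differential Privacy on Hidden Trust Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In trust graph differential privacy, each of $n$ users may show its data to the users it trusts. If $k$ users dominate the trust graph, a sum can be computed with mean-squared error $O(k/\varepsilon^2)$. Existing protocols take the graph to be public, although whom a person trusts is itself sensitive. We ask what it costs to keep the graph private too. We give an efficient protocol with error $O(k\log n/\varepsilon^3)$. We prove a matching lower bound against all interactive protocols, for $k$ and $1/\varepsilon$ in polynomial ranges. In the robust variant, where one trusted user may be compromised, the cost becomes polynomial: if each user trusts at most two others, the optimal exponent of $k$ rises from $1$ to $3/2$.

## 1 Introduction

*Differential privacy* (DP) [DMNS06] limits how much the outcome of a computation can depend on one person's data. The achievable accuracy depends on who is trusted. With a trusted curator, $n$ bits can be summed with mean-squared error (MSE) $O(1/\varepsilon^2)$. In the *local* model, where nobody is trusted, the MSE grows linearly with $n$ [BNO08, CSS12].

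Ghazi, Kumar, Manurangsi and Wang [GKMW25] introduced an intermediate model, *Trust Graph DP* (TGDP). Each user has a set of trusted friends and needs privacy only against the coalition of everyone else. They achieve MSE $2\,\mathrm{OPT}_{\mathrm{LP}}/\varepsilon^2$, where $\mathrm{OPT}_{\mathrm{LP}}$ is the fractional domination number of the trust graph.

Their protocols are computed from the graph, which is assumed to be known. Before Alice can benefit, she must therefore disclose that she trusts her sister but not her husband. This may be more sensitive than the bit being summed. *Can users benefit from trust without revealing whom they trust?*

**Hidden Trust Graph DP Models.** We make each user's list of friends part of its private input. *Hidden TGDP* (Definition 2) requires that a coalition of non-friends learn almost nothing about either the user's data or its list. A friend may still learn that it is trusted. *Robust Hidden TGDP* (Definition 4) also allows the coalition to contain one friend, so that no single user can tell whether Alice trusts them.

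**Our Results.** We determine the worst-case MSE of summing bits over graphs whose LP value is at most $k$.

| | Public graph [GKMW25] | Hidden graph |
|---|---|---|
| TGDP | $O(k/\varepsilon^2)$ | $\Theta(k\log n/\varepsilon^3)$ (Theorems 4, 5) |
| Robust TGDP, at most two friends per user, constant $\varepsilon$ | $O(k)$ | $k^{3/2\pm o(1)}$ (Theorems 8, 9) |

The first row holds for $n^\zeta\le k\le n^{1-\zeta}$ and $n^{-\zeta/7}\le\varepsilon\le1$, for any constant $\zeta>0$. Hiding the graph thus costs a factor $\Theta(\log n/\varepsilon)$ over the LP bound. The protocol runs in polynomial time and does not need to know $k$.

The second row holds for $n^{\zeta}\le k\le n^{2/3}$. Slightly above this range, trust can become useless. Among graphs that admit MSE $n^{2/3+o(1)}$ when public, every robust hiding protocol has worst-case MSE $\Omega(n)$, as in the local model.

Our protocols satisfy pure DP and hide a user's entire list. Our lower bounds allow approximate DP and arbitrary interaction over private channels. They hold even if the only change of list that must be hidden is the replacement of one friend by another.

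### 1.1 Technical Overview

Our main protocol has two ingredients.

*(i) Private Election.* Users send tokens to their friends, and those who receive many tokens volunteer to add noise. This is a distributed version of private greedy set cover. It produces $O(k\log n)$ volunteers and leaves $O(k\log n/\varepsilon)$ users with no volunteer among their friends.

*(ii) Hiding Who Adds Noise.* The remaining users add noise of their own. Whether Alice does so depends on her list, so this too must be hidden. We show that a volunteer can mask it using smooth noise of variance $O(1/\varepsilon^3)$.

A lower bound cannot assume that a protocol elects anyone. Instead, we construct two distributions over graphs on which every hiding protocol produces nearly the same output. The first has a dominating set of size $k$. The second has $\Omega(k\log n/\varepsilon)$ users with pairwise disjoint lists, which forces a large error.

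In both distributions, a user has a few popular friends and many decoys that nobody else trusts. We make a friend popular by changing the lists of *other* users. For different friends, these changes take place in disjoint parts of the graph. A smoothness lemma (Lemma 6) then shows that the output distribution is essentially a low-degree polynomial in the user's number of popular friends. Such a polynomial cannot distinguish a suitably random odd number, which is never zero, from a suitably random even number, which is zero with constant probability. The same lemma gives the robust lower bound.

### 1.2 Related Work

The closest work is [GKMW25]. An earlier scheme for exploiting trusted friends appears in [NUTV14]. Neither aims to protect the graph. Topology-hiding computation [MOR15] hides a communication network. Our network is complete, and the secret is which coalitions each user needs protection from. Local node DP [RSWZ26] protects a graph in a distributed setting, but there the graph is the data being analyzed and plays no role in the trust model.

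Our election adapts the private set cover algorithms of Gupta et al. [GLM+10] and Ghazi et al. [GKK+24]. In particular, its combination of one-sided threshold tests and subsampling comes from [GKK+24]. The $\Omega(\log n/\varepsilon)$ inapproximability result of [GLM+10] concerns algorithms that publish an implicit cover, so it does not apply to aggregation.

Moment matching is a standard lower bound method (e.g., [WY19]). Chen et al. [CGKM21] used it for counting distinct elements in the non-interactive local model, and our robust lower bound uses instances of a similar kind. Lemma 7 restates known local lower bound arguments [MMP+10, CSS12, JMNR19] in the form we need.

**Organization.** Section 2 gives background. Section 3 defines Hidden TGDP and proves matching bounds for it. Section 4 treats the robust model, and Section 5 lists open problems. Appendix A contains the proofs of two auxiliary lemmas.

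## 2 Preliminaries

There are $n\ge2$ users $V=\{1,\dots,n\}$. The input of user $v$ is a value $x_v\in\{0,\dots,\Delta\}$ and a set $N(v)\subseteq V\setminus\{v\}$ of *friends*. We call $N[v]=N(v)\cup\{v\}$ its *list*. Since each user chooses its own friends, the trust graph $G$ is directed. This is the asymmetric version mentioned in [GKMW25], and undirected graphs are a special case.

A *dominating set* meets every list, and $\gamma(G)$ is the smallest size of one. Its relaxation is

$$\mathrm{OPT}_{\mathrm{LP}}=\min\Big\{\sum_u y_u \;:\; y\ge0,\ \sum_{u\in N[v]}y_u\ge1\ \ \forall v\Big\},$$

so that $1\le\mathrm{OPT}_{\mathrm{LP}}\le\gamma(G)$.

A protocol runs for finitely many rounds, with a private channel between every two users. Users have independent private coins and follow the protocol. Messages come from a countable set, and a broadcast is a message sent to everyone. There are no computational assumptions.

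### 2.1 Differential Privacy Definitions and Tools

**Definition 1** (View). The *view* of a set $C\subseteq V$ consists of its members' inputs and all messages they send or receive.

Write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for every event $E$, and likewise with $X$ and $Y$ exchanged. We omit $\delta$ when it is zero. This relation is preserved by post-processing and by mixtures. A chain of $d$ such relations gives one with parameters $(d\varepsilon,\,de^{d\varepsilon}\delta)$.

In *secure summation* modulo $Q$, each user $u$ splits an integer $s_u$ into $n$ random additive shares and sends one share to each user. Every user then broadcasts the total of the shares it received.

**Lemma 1** (Folklore; see [CK93]). *In secure summation, the messages seen by any $C\subsetneq V$ are distributed as a fixed randomized function of $(s_u)_{u\in C}$ and $\sum_{u\notin C}s_u$.*

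We use two distributions on the integers:

- $\mathrm{DLap}(b)$ gives $j$ probability proportional to $e^{-|j|/b}$.
- $\mathrm{Sech}(b)$ gives $j$ probability proportional to $1/\cosh(j/b)$.

Both log-probabilities are $(1/b)$-Lipschitz. Hence, for $z$ drawn from either distribution and integers $x,x'$, we have $z+x\approx_{|x-x'|/b}z+x'$.

**Lemma 2.** *Let $b'>b>0$, and let $\xi\sim\mathrm{DLap}(b)$ and $z\sim\mathrm{Sech}(b')$ be independent. Put $\Lambda=(1-b^2/b'^2)^{-1}$. Then*

$$\mathbb E\,\xi^2\le2b^2,\qquad \mathbb E\,z^2\le4b'^2,\qquad \mathbb E\,e^{\xi/b'}\le\Lambda,\qquad z+\xi\approx_{\ln\Lambda}z.$$

## 3 Hidden Trust Graph Differential Privacy

**Definition 2** (Hidden TGDP). A protocol is *$(\varepsilon,\delta)$-HTGDP* if the following holds for every user $v$. Take two inputs that differ only in that $v$ holds $(x_v,N(v))$ in one and $(x'_v,N'(v))$ in the other. Then, for every $C$ disjoint from $N[v]\cup N'[v]$, the two views of $C$ satisfy $\approx_{\varepsilon,\delta}$. We write $\varepsilon$-HTGDP when $\delta=0$.

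Taking $N'(v)=N(v)$ shows that an HTGDP protocol is TGDP on every graph. Some restriction on $C$ is necessary. If the list were also hidden from $V\setminus\{v\}$, then the chain $(x_v,N(v))$, $(x_v,\emptyset)$, $(x'_v,\emptyset)$, $(x'_v,N(v))$ would make the protocol locally DP.

**Aggregation.** The users must broadcast an estimate $\tilde a$ of $a=\sum_v x_v$. The MSE is $\mathbb E(\tilde a-a)^2$. Throughout, $0<\varepsilon\le1$.

### 3.1 Algorithm via a Partial Dominating Set

Suppose first that a set $S\subseteq V$ is publicly given. Call $v$ *covered* if $N[v]\cap S\ne\emptyset$.

**Lemma 3.** *For every $S$, there is an $(\varepsilon/2)$-HTGDP aggregation protocol with MSE $O(\Delta^2|S|/\varepsilon^3+\Delta^2U/\varepsilon^2)$, where $U$ is the number of uncovered users.*

*Proof.* Let $b=2\Delta/\varepsilon$ and $b'=6\Delta/\varepsilon^{3/2}$.

- Each $u\in S$ adds $z_u\sim\mathrm{Sech}(b')$ to its value.
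- Each uncovered $v$ adds $\xi_v\sim\mathrm{DLap}(b)$ to its value.
- The users securely sum the results modulo $4n\Delta$ and output the representative in $(-2n\Delta,2n\Delta]$.

**Privacy Analysis.** Fix $v$, its two inputs, and $C$. No other user's covered status depends on $v$'s input. By Lemma 1, it suffices to compare the totals contributed by $V\setminus C$.

If $v$ is uncovered under both lists, the total is a post-processing of $x_v+\xi_v$. The privacy loss is at most $\Delta/b=\varepsilon/2$.

Otherwise some $u\in S$ lies outside $C$. The total is then a post-processing of $x_v+z_u$ if $v$ is covered, and the same post-processing of $x_v+z_u+\xi_v$ if it is not. By Lemma 2, the loss is at most

$$\Delta/b'-\ln(1-\varepsilon/9)\le\varepsilon/6+\varepsilon/8<\varepsilon/2.$$

**Utility Analysis.** Let $Z$ be the total noise. If $|Z|\le n\Delta$, the error is $Z$. Otherwise its absolute value is at most $3n\Delta\le3|Z|$. So the MSE is at most $9\,\mathbb EZ^2\le9(4b'^2|S|+2b^2U)$. ∎

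### 3.2 Algorithm via Private Election

**Theorem 4.** *There is a polynomial-time $\varepsilon$-HTGDP aggregation protocol whose MSE on every graph is $O(\Delta^2\cdot\mathrm{OPT}_{\mathrm{LP}}\cdot\log n/\varepsilon^3)$.*

*Proof.* Let $\theta=\lceil100\ln(n+1)\rceil$, $R=\lceil\log_2n\rceil+1$ and $p_i=2^{i-R}\varepsilon/16$. Start with $S=\emptyset$. Phase $i=1,\dots,R$ proceeds as follows.

- Each uncovered user privately becomes *active* for this phase with probability $p_i$.
- For $u=1,\dots,n$ in turn, each active and still uncovered $v$ with $u\in N[v]$ sends $u$ a token. If $u$ receives $d$ tokens, it broadcasts "yes" with probability $\min\{1,2^{d-\theta}\}$, and "no" otherwise. On "yes", it is added to $S$.

After phase $R$, run the protocol of Lemma 3 with fresh coins.

**Privacy Analysis.** Fix $v$, its two inputs, and $C$. Let $W$ consist of all broadcasts in the election and the activation coins of all users except $v$. Since $v$ sends no tokens to $C$, the view of $C$ during the election is the same function of $W$ under both inputs.

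We compare the law of $W$ with its law when $v$ never sends tokens. Condition on the part of $W$ from earlier phases and on the other users' coins for phase $i$. Fix a sequence of broadcasts for this phase. Making $v$ active adds one token at each member of $N[v]$, up to and including the first that says "yes". This makes no "no" more likely, and at most doubles the probability of that one "yes". Since $v$ is active with probability at most $p_i$, the probability of the sequence changes by a factor in $[1-p_i,1+p_i]$.

The laws of $W$ under the two inputs therefore differ pointwise by a factor of at most

$$\prod_i\frac{1+p_i}{1-p_i}\le e^{3\sum_ip_i}\le e^{\varepsilon/2}.$$

Composing with Lemma 3 gives $\varepsilon$-HTGDP.

**Utility Analysis.** Let $\kappa=\mathrm{OPT}_{\mathrm{LP}}$. Suppose at most $4\theta\kappa/p_i$ users are uncovered at the start of phase $i$. This holds for $i=1$, because $p_1\le1/n$. Each of the following statements fails with probability at most $(n+1)^{-9}$.

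1. At most $8\theta\kappa$ users are active. The Chernoff bound gives failure probability at most $e^{-4\theta\kappa/3}$.
2. Nobody says "yes" with fewer than $\theta/2$ tokens. The failure probability is at most $n2^{-\theta/2}$.
3. For every set $S'$ of size at most $16\kappa$ whose addition to $S$ would leave more than $2\theta\kappa/p_i$ users uncovered, more than $\theta\kappa$ of those users are active. There are at most $(n+1)^{16\kappa}$ such sets, and each fails with probability at most $e^{-\theta\kappa/4}\le(n+1)^{-25\kappa}$.

By (1) and (2), at most $16\kappa$ users say "yes" in the phase.

At the end of the phase, every $u$ lies in the lists of fewer than $\theta$ active uncovered users, since otherwise it would have said "yes". Summing the LP constraints of the active uncovered users shows that there are at most $\theta\kappa$ of them. By (3), at most $2\theta\kappa/p_i=4\theta\kappa/p_{i+1}$ users remain uncovered, which continues the induction.

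Since $|S|$ and $U$ never exceed $n$, we obtain $\mathbb E|S|=O(\kappa\log n)$ and $\mathbb EU=O(\kappa\log n/\varepsilon)$. Lemma 3 completes the proof. ∎

### 3.3 Lower Bound

Both the logarithm and the third power of $1/\varepsilon$ are necessary.

**Theorem 5.** *Fix $\zeta\in(0,1/2]$. Let $n$ be sufficiently large, $n^\zeta\le k\le n^{1-\zeta}$, $n^{-\zeta/7}\le\varepsilon\le1$ and $\delta\le n^{-2}$. Every $(\varepsilon,\delta)$-HTGDP aggregation protocol has MSE $\Omega_\zeta(\Delta^2k\log n/\varepsilon^3)$ on some input with $\gamma(G)\le k$.*

We first study how a protocol responds to changes in disjoint parts of its input.

**Definition 3** (Switch System). Fix a protocol. A *switch system* consists of:

- pairwise disjoint *blocks* $B_1,\dots,B_m\subseteq V$ that do not cover $V$;
- fixed inputs for the users outside the blocks;
- for each block, two distributions over its members' inputs, called *off* and *on*.

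Blocks draw their inputs independently. The *transcript* $\tau$ consists of all messages except those sent within a single block. For $I\subseteq[m]$, let $P_I$ be the law of $\tau$ when exactly the blocks in $I$ are on. Let $P(\beta)$ be its law when each block is on independently with probability $\beta$. The system is *$(\eta,\delta)$-private* if $P_I\approx_{\eta,\delta}P_{I\cup\{i\}}$ for all $I$ and $i$. In that case we write $\delta^*=2m\delta/(1-e^{-\eta})$.

The transcript determines $\tilde a$, and for every $i$ it is a function of the view of $V\setminus B_i$. The law $P(\beta)$ is a polynomial in $\beta$, whose $r$th derivative we denote by $P^{(r)}(\beta)$.

**Lemma 6** (Smoothness). *Consider an $(\eta,\delta)$-private switch system, and let $2\le r\le m$ be even. For all $\beta\in[0,1]$,*

$$\|P^{(r)}(\beta)\|_1=O_r\big((e^{2\eta}\sqrt m)^r+m^r\delta^*\big).\tag{1}$$

*Moreover, for a uniformly random $r$-subset $J\subseteq[m]$,*

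$$\Big\|\,\mathbb E_J\sum_{I\subseteq J}(-1)^{|I|}P_I\Big\|_1=O_r\big((e^{2\eta}/\sqrt m)^r+\delta^*\big).\tag{2}$$

*Proof.* The transcript equals $\tau$ exactly when every block and every outside user, given its incoming messages in $\tau$, sends its outgoing messages in $\tau$. These events concern independent inputs and coins. So there are nonnegative functions $f_0,\dots,f_m$ with

$$P_I(\tau)=f_0(\tau)\prod_{i=1}^mf_i(\tau,\mathbf 1[i\in I]).\tag{3}$$

Call $\tau$ *good* if $f_i(\tau,b)\le e^{2\eta}f_i(\tau,1-b)$ for all $i\in[m]$ and $b\in\{0,1\}$. Let $E$ be the event that this fails for a given $i$ and $b=1$. For $I\not\ni i$ we have $P_I(E)\le e^{-2\eta}P_{I\cup\{i\}}(E)$. Privacy then gives $P_{I\cup\{i\}}(E)\le e^{-\eta}P_{I\cup\{i\}}(E)+\delta$. Hence both probabilities are at most $\delta/(1-e^{-\eta})$. The case $b=0$ is symmetric, so

$$P_I(\tau\text{ is not good})\le\delta^*\quad\text{for every }I.\tag{4}$$

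If $\tau$ is good and $P(\beta)(\tau)=0$, then every $P_I(\tau)$ vanishes. For every other good $\tau$, equation (3) gives

$$P(\beta+z)(\tau)=P(\beta)(\tau)\prod_i(1+z\psi_i),\qquad \psi_i=\frac{f_i(\tau,1)-f_i(\tau,0)}{\beta f_i(\tau,1)+(1-\beta)f_i(\tau,0)},\tag{5}$$

where $|\psi_i|\le e^{2\eta}-1$. Thus $P^{(r)}(\beta)(\tau)=P(\beta)(\tau)\cdot r!\,e_r(\psi)$, where $e_r$ is the $r$th elementary symmetric polynomial.

The key observation is that $e_r(\psi)$ cannot be very negative. Let $\sigma=e^{2\eta}\sqrt m$ and $s_j=\sum_i\psi_i^j$, so that $|s_j|\le\sigma^j$ for $j\ge2$. Newton's formula states that

$$r!\,e_r(\psi)=\sum_{\pi\in S_r}\operatorname{sgn}(\pi)\prod_{\text{cycles }c\text{ of }\pi}s_{|c|}.$$

The identity permutation contributes $s_1^r$, which is nonnegative because $r$ is even. Every other term has absolute value at most $\sigma^2\max\{|s_1|,\sigma\}^{r-2}$. If $s_1^2\ge r!\,\sigma^2$, the sum is therefore nonnegative. Otherwise it is at least $-(r!)^{1+r/2}\sigma^r$.

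For the transcripts that are not good, differentiate the product formula for $P(\beta)$. This writes $P^{(r)}(\beta)$ as a signed sum of at most $(2m)^r$ mixtures of the laws $P_I$. By (4), these transcripts contribute at most $(2m)^r\delta^*$ in absolute mass.

So the negative part of $P^{(r)}(\beta)$ has mass at most $(r!)^{1+r/2}\sigma^r+(2m)^r\delta^*$. The total mass of $P^{(r)}(\beta)$ is zero, so its positive and negative parts have equal mass. This proves (1).

The measure in (2) equals $P^{(r)}(0)/\big(r!\binom mr\big)$, so (2) follows. ∎

When each block switches a single value, a switch system behaves like a local protocol.

**Lemma 7.** *Consider an $(\varepsilon,\delta)$-private switch system with $\varepsilon\le1$ and $\delta^*\le0.01$. Suppose each block has one user whose value is $\Delta$ when on and $0$ when off, and all other inputs are fixed.*

*(a) If $m$ is sufficiently large and $\beta=1/2$, then $|\tilde a-a|=\Omega(\Delta\sqrt m)$ with probability at least $1/4$.*

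*(b) If $100/m\le\alpha\le\min\{1,\,1/(10\varepsilon\sqrt m)\}$ and $\beta$ is uniform on $\{0,\alpha\}$, then $|\tilde a-a|\ge\Delta\alpha m/4$ with probability at least $1/4$.*

*Proof of Theorem 5.* Fix an even $r\ge48/\zeta$ and a sufficiently small constant $c=c(\zeta)>0$. Choose a prime $q\in[n^{\zeta/3}/4,\,n^{\zeta/3}/2]$, and set

$$g=\Big\lfloor\frac{c\ln n}{\varepsilon}\Big\rfloor,\qquad m=\Big\lfloor\frac qg\Big\rfloor,\qquad h=q^3\Big\lfloor\frac{k-1}{q^3}\Big\rfloor,\qquad n_0=gh.$$

For large $n$ we have $m\ge n^{\zeta/6}$, $k/2\le h\le k-1$, and $n_0=\Theta(k\log n/\varepsilon)$.

**The Candidate Graph.** We build a bipartite graph $\Gamma$ between $h$ *hubs* and $n_0$ *clients*, using a construction of Wenger [Wen91]. The hubs are the points of $h/q^3$ disjoint copies of $\mathbb F_q^3$. Each copy has $q^3$ lines with a direction of the form $(1,z,z^2)$. For each such line, create $g$ clients and join them to pairwise disjoint $m$-subsets of the line. Write $\Gamma(v)$ for the $m$ hubs adjacent to client $v$. Each hub is adjacent to at most $q$ clients.

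The graph $\Gamma$ has no 4-cycle, since two points determine a line. A 6-cycle would give a triangle of lines, and hence three distinct coplanar directions $(1,z,z^2)$. The Vandermonde determinant rules this out.

**Two Input Distributions.** A *role* is either a hub $i$ or a *decoy* $(v,i)$, where $v$ is a client and $i\in\Gamma(v)$. Set aside $n_0$ users as the clients, $h+n_0m$ users as *helpers*, and one user as the *root*. This takes at most $4hq\le n$ users. Every non-client holds the value $0$. The root has no friends, and every other non-client has the root as its only friend.

Let $\pi$ be a uniformly random bijection from roles to helpers. Each client $v$ is assigned a set $I_v\subseteq\Gamma(v)$, and its friends are

$$N(v)=\{\pi(i):i\in I_v\}\cup\{\pi(v,i):i\in\Gamma(v)\setminus I_v\}.$$

The client's input is only $(x_v,N(v))$. It is told neither $I_v$ nor $\pi$.

Let $\beta\in[0,1]$, and put $\omega_\Delta=\beta$ and $\omega_0=1-\beta$. Independently for each client, draw a uniformly random $r$-subset $J_v\subseteq\Gamma(v)$. Then draw $x_v\in\{0,\Delta\}$ and $I_v\subseteq J_v$, giving the pair $(x,I)$ probability proportional to the following weight.

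| | $I=\emptyset$ | $I\neq\emptyset$ |
|---|---|---|
| $\mathsf{Hard}(\beta)$ | $\omega_x$ | $1$ |
| $\mathsf{Easy}(\beta)$ | $0$ | $1-(-1)^{\lvert I\rvert}\omega_x$ |

The first weight minus the second is $(-1)^{|I|}\omega_x$ for every $(x,I)$. Both weights therefore sum to $2^{r+1}-1$.

Under $\mathsf{Easy}(\beta)$, every $I_v$ is nonempty. The root and the helpers $\pi(i)$ then form a dominating set, so $\gamma(G)\le k$.

**Indistinguishability.** We claim that the joint laws of $(\mathbf x,\tilde a)$ under $\mathsf{Hard}(\beta)$ and $\mathsf{Easy}(\beta)$ are at total variation distance $o(1)$. We change the distribution of one client $v$ at a time, conditioning on $(x_w,I_w)$ for all other clients $w$.

Let $\eta=(\zeta/48)\ln n$ and $D=\eta/\varepsilon$. For $i\in\Gamma(v)$, let $W_i=\{w\ne v:i\in I_w\}$. Its size is a sum of independent indicators, with mean at most $qr/m\le2gr\le(96rc/\zeta)D$. For small enough $c$, the Chernoff bound gives

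$$\Pr[|W_i|>D]\le(96erc/\zeta)^D\le n^{-3}.$$

At a cost of $n^{-2}$, we may thus assume that $|W_i|\le D$ for all $i\in\Gamma(v)$.

For $I\subseteq\Gamma(v)$, let $\varphi_I$ be the permutation of roles that swaps $i$ and $(v,i)$ for each $i\in I$. When $I_v=I$, we may use $\pi\circ\varphi_I$ in place of $\pi$, since both are uniform. Now fix $\pi$ and $x_v$. After this substitution, the friends of $v$ are $\{\pi(v,i):i\in\Gamma(v)\}$, regardless of $I$. The only effect of putting $i$ in $I$ is that each $w\in W_i$ replaces its friend $\pi(i)$ by $\pi(v,i)$.

Using the lists for $I=\emptyset$, define

$$B_i=\{\pi(i),\pi(v,i)\}\cup\bigcup_{w\in W_i}N[w]\qquad(i\in\Gamma(v)).$$

These blocks are pairwise disjoint. Indeed, a client shared by two blocks would give a 4-cycle through $v$ in $\Gamma$. A shared hub would give a 4-cycle or a 6-cycle. A shared decoy would imply a shared client.

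We therefore have a switch system in which block $i$ is on when $i\in I$. Switching block $i$ changes at most $D$ lists. Each of these lies inside $B_i$ both before and after the change, so Definition 2 applies with $C=V\setminus B_i$. The system is thus $(\eta,De^\eta\delta)$-private.

For each value $x$ of $x_v$, the two hybrids differ by the signed measure

$$\frac{\omega_x}{2^{r+1}-1}\;\mathbb E_{J_v}\sum_{I\subseteq J_v}(-1)^{|I|}P_I.$$

Since $e^{2\eta}/\sqrt m\le n^{-\zeta/24}$, inequality (2) bounds its norm by $O(n^{-2}+mDe^\eta\delta)$. Average over $\pi$ and sum over the $n_0$ clients. As $n_0m\le n$ and $De^\eta=o(n)$, the total is $o(1)$, proving the claim.

**Error Analysis.** Let $\alpha=1/(10\varepsilon\sqrt{n_0})\le1$. Choose $\beta$ uniformly from $\{0,\alpha\}$ and draw the input from $\mathsf{Hard}(\beta)$. Call a client *isolated* if $I_v=\emptyset$. With probability $1-o(1)$, at least $2^{-r-2}n_0$ clients are isolated.

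Condition on $\pi$, on all the sets $I_v$, and on the values of the non-isolated clients. The law of these does not depend on $\beta$. Each isolated client still holds $\Delta$ independently with probability $\beta$.

The lists of the isolated clients are pairwise disjoint, so they form the blocks of an $(\varepsilon,\delta)$-private switch system with $\delta^*\le4n\delta/\varepsilon=o(1)$. By Lemma 7(b), $|\tilde a-a|=\Omega(\Delta\sqrt{n_0}/\varepsilon)$ with probability at least $1/4-o(1)$.

By indistinguishability, the same holds under $\mathsf{Easy}(\beta)$. Hence some input with $\gamma(G)\le k$ has MSE $\Omega(\Delta^2n_0/\varepsilon^2)=\Omega(\Delta^2k\log n/\varepsilon^3)$. ∎

## 4 Robust Hidden Trust Graph Differential Privacy

In the election above, a user who receives a token learns that the sender trusts it. We now rule this out by allowing one friend to be compromised, as in the robust model of [GKMW25] with $t=1$.

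**Definition 4** (Robust Hidden TGDP). A protocol is *$(\varepsilon,\delta)$-RHTGDP* if the condition of Definition 2 holds for every $C\subseteq V\setminus\{v\}$ with $|C\cap N(v)|\le1$ and $|C\cap N'(v)|\le1$.

Let $\mathrm{OPT}^1_{\mathrm{LP}}$ be the minimum of $\sum_uy_u$ over $y\ge0$ such that $\sum_{u\in N[v]\setminus T}y_u\ge1$ for all $v$ and all $T\subseteq N(v)$ with $|T|\le1$. When the graph is public, MSE $O(\Delta^2\,\mathrm{OPT}^1_{\mathrm{LP}}/\varepsilon^2)$ is achievable [GKMW25]. We show that hiding the graph has a polynomial cost, already when every user has at most two friends.

### 4.1 Integer Aggregation Protocol

**Theorem 8.** *For every integer $k\ge1$, there is an $\varepsilon$-RHTGDP aggregation protocol with MSE $O(\Delta^2k^{3/2}\log n/\varepsilon^3)$ on all inputs in which $\mathrm{OPT}^1_{\mathrm{LP}}\le k$ and every user has at most two friends.*

*Proof.* Let $b=4/\varepsilon$.

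- For each pair $e$ of users, securely sum the indicators $\mathbf 1[N(v)=e]$, with both members of $e$ adding $\mathrm{DLap}(b)$ noise. Use a modulus large enough that all noisy counts are recovered as integers with probability at least $1-1/n$.
- Among sets of size at most $2k$, let $S$ maximize the total noisy count of the pairs inside it.
- Run the protocol of Lemma 3, now calling $v$ covered if $v\in S$ or $|N(v)\cap S|\ge2$.

**Privacy Analysis.** Changing the list of $v$ alters at most two counts, each by one. Each of the two pairs has a member outside $C$, so by Lemma 1 the first step has privacy loss at most $2/b=\varepsilon/2$. If $v$ is covered under either list, then $S$ has a member outside $C$. The proof of Lemma 3 therefore applies to the last step.

**Utility Analysis.** Take an optimal LP solution $y$ and let $S^*=\{u:y_u\ge1/2\}$, so that $|S^*|\le2k$. The constraints force every $v\notin S^*$ to have exactly two friends, both in $S^*$. So the true total count of $S^*$ is at least $n-2k$.

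The noise $Z$ in the total count of any candidate set is a sum of at most $4k^2$ independent $\mathrm{DLap}(b)$ variables. By Lemma 2,

$$\mathbb E\,e^{\pm Z/(2b\sqrt k)}\le\big(1-\tfrac1{4k}\big)^{-4k^2}\le4^k.$$

There are at most $(n+1)^{2k}$ candidate sets. With probability at least $1-1/n$, all of them therefore have $|Z|=O(bk^{3/2}\log n)$. The expected number of uncovered users is thus $O(k^{3/2}\log n/\varepsilon)$, and Lemma 3 gives the bound. ∎

### 4.2 Lower Bound

**Theorem 9.** *For every $\zeta\in(0,1/2)$ there is a constant $A$ with the following property. Let $n,k\ge A$, $\varepsilon\le1$ and $\delta\le n^{-A}$. Every $(\varepsilon,\delta)$-RHTGDP aggregation protocol has MSE $\Omega_\zeta(\Delta^2\min\{k^{3/2-\zeta},n\})$ on some input in which $\mathrm{OPT}^1_{\mathrm{LP}}\le k$ and every user has at most two friends.*

*Proof.* We may assume $\varepsilon=1$. Fix an even $r\ge2/\zeta$, and take $A\ge r+3$ sufficiently large. Let $m$ be the largest integer with $(r!+2)m\le k$ and $5m^{3/2-\zeta}\le n$. Set

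$$L=\lfloor m^{1/2-\zeta}\rfloor,\qquad F=\lfloor m^{1/2+\zeta}\rfloor,\qquad n_0=mL=\Omega(\min\{k^{3/2-\zeta},n\}).$$

**Two Input Distributions.** Set aside $m$ *anchors* $c_1,\dots,c_m$, $L$ batches of $m$ *clients* each, $2n_0$ *helpers*, and two *roots*. This takes at most $5n_0\le n$ users. The roots have no friends, and every other non-client has the two roots as its friends. Non-clients hold $0$, and clients hold independent uniform values in $\{0,\Delta\}$.

Each batch has $F$ independently generated *pools*. A pool has a *type* $j\in\{0,\dots,r\}$ and a distribution $\nu$ on the helpers:

- If $j\ge1$, then $\nu$ is the empirical distribution of $r!/j$ independent uniform helpers.
- If $j=0$, then $\nu$ is uniform on all helpers.

The $i$th client of a batch has two friends. One is $c_i$. The other is drawn from the distribution of a uniformly random pool of that batch, independently for each client.

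Under $\mathsf{Easy}$, types are odd. Under $\mathsf{Hard}$, types are even. In both cases, a type $j$ of the right parity has probability $2^{1-r}\binom rj$.

Under $\mathsf{Easy}$, at most $LF\cdot r!\le m\cdot r!$ helpers are trusted by anyone. Putting weight $1$ on these helpers, the anchors and the roots shows that $\mathrm{OPT}^1_{\mathrm{LP}}\le k$.

**Indistinguishability.** We change the type distribution of one pool at a time. Condition on all values, on the lists in the other batches, and on the other pools of the current batch.

Let $B_i$ consist of $c_i$ and the $i$th client of the batch. The block is on if this client draws its helper from the current pool's distribution $\nu$, and off if it uses a uniformly random other pool. The set $V\setminus B_i$ always contains exactly one friend of this client. So for each $\nu$ we have a $(1,\delta)$-private switch system, and the actual transcript has law $P_\nu(1/F)$.

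By Taylor's theorem and (1),

$$\Big\|P_\nu(1/F)-\sum_{s<r}\frac{P_\nu^{(s)}(0)}{s!\,F^s}\Big\|_1=O\big((\sqrt m/F)^r+m^{r+1}\delta\big)=O(m^{-2}).$$

The sum on the left is a fixed linear combination of the laws $P_{\nu,I}$ with $|I|<r$. After averaging over $\nu$, such a law depends on the type $j$ only through the joint law of $|I|$ draws from $\nu$, and does so linearly.

For $j\ge1$, these draws can be generated by assigning each to one of $r!/j$ slots at random, and giving each slot an independent uniform helper. The slots induce a given partition of the draws into $\ell$ classes with probability

$$\Big(\frac j{r!}\Big)^{|I|-\ell}\ \prod_{i=1}^{\ell-1}\Big(1-\frac{ij}{r!}\Big).$$

This is a polynomial in $j$ of degree less than $r$. At $j=0$ it gives independent uniform draws, so it also describes type $0$.

Every polynomial $f$ of degree less than $r$ satisfies $\sum_j(-1)^j\binom rjf(j)=0$. The Taylor sums therefore have the same average over odd types as over even types. Each of the $LF\le m$ hybrid steps thus costs $O(m^{-2})$. The laws of $(\mathbf x,\tilde a)$ under $\mathsf{Easy}$ and $\mathsf{Hard}$ are at total variation distance $O(1/m)$.

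**Error Analysis.** Under $\mathsf{Hard}$, a client uses a pool of type $0$ with probability $2^{1-r}$. Given this, its helper differs from the helpers of all other clients with probability at least $1/2$. So the expected number of clients with a helper of their own is at least $2^{-r}n_0$. With probability at least $2^{-r-1}$, there are at least $2^{-r-1}n_0$ such clients.

Condition on such a graph and on the values of the remaining clients. Each of these clients forms a block with its helper. The blocks are disjoint, and only one friend of the client lies outside its block. Lemma 7(a) now gives error $\Omega(\Delta\sqrt{n_0})$ with overall probability at least $2^{-r-3}$.

Under $\mathsf{Easy}$, this probability is at least $2^{-r-3}-O(1/m)$. Hence some input in its support has MSE $\Omega(\Delta^2n_0)$. ∎

## 5 Conclusion and Future Directions

Users can keep their trust relationships from non-friends at a worst-case cost of a factor $\Theta(\log n/\varepsilon)$ over the LP bound. Keeping them from a compromised friend as well costs a polynomial factor.

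Our lower bounds are worst-case over graphs with a given LP value, and we do not determine the optimal error when that value is $n^{o(1)}$. In the robust model, the optimal error for longer lists remains open. The protocol of Theorem 8 also solves a densest-subgraph problem by exhaustive search, and we do not know whether the exponent $3/2$ can be attained in polynomial time.

## A Missing Proofs

*Proof of Lemma 2.* Summing two geometric series gives, for $|\lambda|<1/b$,

$$\mathbb E\,e^{\lambda\xi}=\Big(1-\frac{\sinh^2(\lambda/2)}{\sinh^2(1/(2b))}\Big)^{-1}\le\frac1{1-\lambda^2b^2}.$$

The inequality uses the convexity of $\sinh$ on $[0,\infty)$. Taking $\lambda=1/b'$ gives $\mathbb Ee^{\xi/b'}\le\Lambda$, and letting $\lambda\to0$ gives $\mathbb E\xi^2\le2b^2$. Since $e^{-|s|}\le1/\cosh s\le2e^{-|s|}$, the second moment of $\mathrm{Sech}(b')$ is at most twice that of $\mathrm{DLap}(b')$.

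For the last claim, fix $j\in\mathbb Z$, and put $s=\xi/b'$ and $w=\tanh(j/b')$. Using the symmetry of $\xi$,

$$\frac{\Pr[z+\xi=j]}{\Pr[z=j]}=\mathbb E\,\frac1{\cosh s-w\sinh s}=\mathbb E\,\frac{\cosh s}{\cosh^2s-w^2\sinh^2s}.$$

The last denominator lies between $1$ and $\cosh^2s$. So the ratio is at most $\mathbb E\cosh s=\mathbb Ee^s\le\Lambda$. By Jensen's inequality, it is at least $\mathbb E[1/\cosh s]\ge1/\Lambda$. ∎

*Proof of Lemma 7.* After subtracting the fixed values from $a$ and $\tilde a$, we may assume that $a/\Delta$ is the number of blocks that are on.

(a) By (3), the states of the blocks are independent given $\tau$. If $\tau$ is good, each block is on with conditional probability between $1/(1+e^2)$ and $e^2/(1+e^2)$. So $a/\Delta$ has conditional variance at least $m/10$. By the Berry–Esseen theorem, there is an absolute constant $c>0$ such that, for large $m$, every interval of length $c\sqrt m$ contains $a/\Delta$ with conditional probability at most $1/2$. The claim follows from (4), since $\tau$ determines $\tilde a$.

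(b) Apply (5) at $\beta=\alpha/2$ with $z=\pm\alpha/2$. Since $|\psi_i|\le e^{2\varepsilon}-1\le7\varepsilon$, we have $\alpha^2\psi_i^2/4\le1/(8m)$. Summing over good transcripts and using (4),

$$\sum_\tau\sqrt{P(0)(\tau)\,P(\alpha)(\tau)}\ \ge\ 0.99\,\Big(1-\frac1{8m}\Big)^{m/2}\ \ge\ 0.92.$$

The total variation distance between $P(0)$ and $P(\alpha)$ is therefore at most $\sqrt{1-0.92^2}<0.4$.

Let $E$ be the event $\tilde a\ge\Delta\alpha m/4$, so that $P(0)(E)+P(\alpha)(E^c)\ge0.6$. If $\beta=0$, then $a=0$. If $\beta=\alpha$, then $a\ge\Delta\alpha m/2$ except with probability $e^{-\alpha m/8}<0.1$. The error is thus at least $\Delta\alpha m/4$ with probability at least $(0.6-0.1)/2=1/4$. ∎
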